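# Strategy-proof almost stable matchings in arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study randomized mechanisms for the stable matching problem with strict preferences, in graphs that need not be bipartite. The mechanisms match only mutually acceptable pairs and are strategy-proof for every agent, in the sense of stochastic dominance. For every $\varepsilon>0$ we construct such a mechanism whose expected number of blocking pairs is at most $\varepsilon m+C_\varepsilon n$ at every profile, where $n$ is the number of agents, $m$ is the total length of their lists, and $C_\varepsilon$ depends only on $\varepsilon$. When the lists are confined to a graph $G=(V,E)$ known in advance, the best worst-case guarantee lies between $\nu/2$ and $\varepsilon|E|+C_\varepsilon\nu$, where $\nu$ is the maximum number of vertex disjoint cycles in $G$. Hence a sequence of graphs admits strategy-proof mechanisms with $o(|E|)$ expected blocking pairs if and only if $\nu=o(|E|)$.

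## 1. Introduction

In a *stable matching problem*, each of $n$ agents lists in strict order the agents it would accept as partners. Two agents *block* a matching if each prefers the other to its own outcome, and a matching of mutually acceptable pairs is *stable* if no pair blocks it. Gale and Shapley [7] showed that a stable matching exists when the graph of acceptable pairs is bipartite, and may fail to exist otherwise.

The lists have to be obtained from the agents. Roth [16] proved that, even in the bipartite case, no stable mechanism is *strategy-proof*, i.e., makes truthful reporting optimal for everyone, although this can be achieved for one side [4, 16]. Later work recovered approximate incentives in large markets; see, e.g., [8, 9].

Less is known about how much stability is possible when exact incentives are required for all agents. Ravindranath et al. [15] explored the trade-off numerically. Sugano [19] formulated it as a linear program and solved that program for markets with up to three agents on each side. Kuwahara and Sugano [11] considered rules that select one individually rational matching and are weakly group strategy-proof. With sides of sizes $a$ and $b$, the best such rule has $(a-1)(b-1)$ blocking pairs in the worst case, a bound attained by restricting the market to a fixed spanning tree.

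We allow lotteries over matchings and require strategy-proofness for individual agents. As in the algorithmic work on almost stable matchings [6, 14], we compare the number of blocking pairs with the length of the lists. This matters because, when lists are short compared with the market, even the empty matching is blocked by only $o(n^2)$ pairs. We prove two main results, in which $\varepsilon>0$ is arbitrary and $C_\varepsilon$ depends only on $\varepsilon$.

First, suppose that agents can list only their neighbors in a known graph $G=(V,E)$. Let $\beta(G)$ be the least worst-case expected number of blocking pairs of a strategy-proof mechanism that matches only mutually acceptable pairs, and let $\nu(G)$ be the maximum number of vertex disjoint cycles. Then (Theorem 5.3)
$$\tfrac12\,\nu(G)\ \le\ \beta(G)\ \le\ \varepsilon|E|+C_\varepsilon\,\nu(G).$$
So the only obstruction to a vanishing fraction of blocking pairs is a number of disjoint cycles proportional to the number of edges.

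Second, suppose that no graph is given and anyone may list anyone. Then there is one such mechanism whose expected number of blocking pairs is at most
$$\varepsilon m+C_\varepsilon n$$
at every profile, where $m$ is the total length of the submitted lists (Theorem 6.3). The bound is at most $2\varepsilon m$ once the average list is longer than a constant that does not depend on the size of the market. For small $\varepsilon$, a term of order $n$ is unavoidable. In both results incentives are evaluated before the lottery is drawn, and the constants $C_\varepsilon$ that we obtain are very large.

Our starting point is the linear description of stable marriages due to Vande Vate [20] and Rothblum [18], which Abeledo and Rothblum [2] studied in general graphs. We first satisfy these linear inequalities approximately, by a strategy-proof rule. We then use the self-duality of the system, found in [17] and extended in [2], to pass from fractional stability to stability of the matching that is drawn.

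Section 2 contains the definitions and the lower bound. In Section 3 we express strategy-proof rules as sums over trees and construct suitable coefficients from a local version of the matching number. In Section 4 we treat graphs of bounded degree without short cycles, and in Section 5 we reduce arbitrary graphs to this case. In Section 6 we remove the assumption that the graph is known.

## 2. Preliminaries and background

Let $V$ be a set of $n$ agents. We identify a graph on $V$ with its edge set, and a *tree* always has at least one edge. We write $S-e$ for the deletion of an edge and $S-v$ for the deletion of all edges at a vertex. The vertex set of a tree $T$ is $V(T)$, and $N_T(v)$ is the set of neighbors of $v$ in $T$.

A *profile* $P$ gives each $v\in V$ a list $P(v)$ of distinct other agents, in decreasing order of preference. We write $w>_v u$ if $v$ lists both agents and $w$ comes first. Listed agents are better than being single, and unlisted agents are not. The total length of the lists is $m(P)$. The *acceptability graph* $G_P$ consists of the pairs that list each other. An edge $\{u,v\}\in G_P$ *blocks* a matching $\mu\subseteq G_P$ if each of $u,v$ is single or prefers the other to its mate.

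For a vector $x$ indexed by pairs and vanishing outside $G_P$, put
$$s_{u,v}(x)=\sum_{w>_u v}x_{u,w}+\sum_{w>_v u}x_{v,w}+x_{u,v}.$$
The *fractional stable matchings* of [2] are the solutions of
$$\sum_{u}x_{u,v}\le 1\quad (v\in V),\tag{1}$$
$$x_{u,v}\ge 0\quad(\{u,v\}\in G_P),\tag{2}$$
$$s_{u,v}(x)\ge 1\quad(\{u,v\}\in G_P).\tag{3}$$

The *marginal vector* of a random matching records the probability of each edge. To realize a given marginal vector we use the following result.

**Theorem 2.1** (Balinski [3]). *For any graph, each extreme point of the polytope* (1), (2) *has coordinates in $\{0,1/2,1\}$, and its edges of value $1/2$ form vertex disjoint odd cycles.*

**Corollary 2.2.** *Let $x$ satisfy* (1) *and* (2), *and suppose that every odd cycle in its support has length at least $\ell$. Then every $x'$ with $0\le x'\le(1-1/\ell)x$ is the marginal vector of a random matching.*

**Proof.** Write $x$ as a convex combination of extreme points, and draw one accordingly. Keep its edges of value 1, and on each of its odd cycles choose a maximum matching uniformly. An edge of a cycle of length $j$ is chosen with probability $(1-1/j)/2$. The marginal vector is therefore at least $(1-1/\ell)x$, and random deletion of edges lowers it to $x'$. □

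Abeledo and Rothblum [2, Theorem 4.2] show that in a fractional stable matching the left-hand side of (1) is always 0 or 1. We need an approximate form of this fact, which rests on the self-duality in [2, Lemma 4.1]. For $z\in[0,1]$ let $\|z\|=\min\{z,1-z\}$.

**Lemma 2.3.** *Let $x$ satisfy* (1) *and* (2), *with $s_{u,v}(x)\ge1-\delta$ whenever $x_{u,v}>0$. Put $y_v=\sum_u x_{u,v}$. If no edge of the support of $x$ leaves $W\subseteq V$, then $\sum_{v\in W}\|y_v\|\le2\delta|W|$.*

**Proof.** Of two adjacent edges, exactly one is preferred by their common vertex. Summing over the edges inside $W$, we get
$$\tfrac12\sum_{v\in W}y_v^2=\sum_{\{u,v\}}x_{u,v}\,s_{u,v}(x)\ \ge\ \tfrac12(1-\delta)\sum_{v\in W}y_v .$$
Hence $\sum_{v\in W}y_v(1-y_v)\le\delta|W|$. Now use $\|z\|\le2z(1-z)$. □

A *mechanism* assigns to each profile $P$ a random matching in $G_P$. Let $x(P)$ be its marginal vector. The mechanism, or the map $x(\cdot)$, is *strategy-proof* if
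$$\sum_{w\in U}x_{u,w}(P)\ \ge\ \sum_{w\in U}x_{u,w}(P')\tag{4}$$
whenever $P'$ differs from $P$ only in the list of $u$, and $U$ is an initial segment of $P(u)$. Truthful reporting then maximizes the expected utility of $u$ for every utility function consistent with its preferences.

A *mechanism on $G$* is defined only on the profiles in which agents list neighbors in $G$. Let $\beta(G)$ be the infimum, over strategy-proof mechanisms on $G$, of the largest expected number of blocking pairs at such a profile. An edge $\{u,v\}\in G_P$ blocks with probability at least $1-s_{u,v}(x(P))$. Our upper bounds therefore also apply to the total violation of (3), which is the objective in [19].

The lower bound combines the truncation argument underlying Roth's theorem with the cyclic preferences of [1] and [2, Theorem 2.4].

**Theorem 2.4.** *For every graph $G$, $\beta(G)\ge\nu(G)/2$.*

**Proof.** Take $\nu(G)$ vertex disjoint cycles and give all other agents empty lists. On a cycle $v_1,\dots,v_\ell$, with indices modulo $\ell$, the *cyclic lists* are $P(v_i)=v_{i+1},v_{i-1}$. Use them on the odd cycles. Every matching leaves some $v_i$ of such a cycle single, and then $\{v_{i-1},v_i\}$ blocks.

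Now consider an even cycle, and fix all lists outside it. For $i=1,2$, let $P^i$ arise from the cyclic lists by letting $v_i$ list only $v_{i+1}$. The acceptable pairs form a path from $v_i$ to $v_{i-1}$, whose last edge is the best acceptable edge for both of its ends. Removing these two ends and repeating, we see that the path has a unique stable matching, and that it contains $\{v_i,v_{i+1}\}$.

Let $b_i$ be the probability that the cycle contains a blocking pair at $P^i$. Then $\{v_i,v_{i+1}\}$ is matched with probability at least $1-b_i$ at $P^i$. By (4), the same holds at the cyclic lists. Constraint (1) for $v_2$ gives $b_1+b_2\ge1$. Choosing $P^1$ or $P^2$ uniformly and independently on the even cycles, we obtain at least $\nu(G)/2$ blocking pairs on average. □

## 3. Sums over trees and a local matching number

A tree $T$ is *directed to* a vertex $u\in V(T)$ under $P$ if every other vertex $v$ of $T$ lists all of $N_T(v)$ and ranks last among them its neighbor on the path to $u$. This condition does not involve the list of $u$. The tree is *directed to* an edge $\{u,v\}\in T$ if it is directed to both $u$ and $v$. In that case $T\subseteq G_P$.

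A *weighting* assigns to each tree $T$ on $V$ a real number $w(T)$, which may depend on the lists of the agents outside $V(T)$ but not on those of the agents in $V(T)$. It defines
$$x_e(P)=\sum_{T\text{ directed to }e}w(T),\qquad F_u(I)=\sum_{\substack{T\text{ directed to }u\\ N_T(u)\subseteq I}}w(T)\quad(I\subseteq V\setminus\{u\}).\tag{5}$$
The function $F_u$ does not depend on the list of $u$, and $F_u(\emptyset)=0$. We call the weighting *admissible* if $F_u$ is nondecreasing and submodular for every $u$ and every profile. Nonnegative combinations of admissible weightings are admissible.

The next lemma is an application of the greedy principle for polymatroids [5].

**Lemma 3.1.** *For an admissible weighting, the map $x(\cdot)$ in* (5) *is nonnegative and strategy-proof. Moreover, $\sum_{v\in U}x_{u,v}(P)=F_u(U)$ for each initial segment $U$ of $P(u)$.*

**Proof.** Suppose that $u$ reports $v_1,\dots,v_j$. A tree is directed to $\{u,v_i\}$ exactly when it is directed to $u$ and $v_i\in N_T(u)\subseteq\{v_1,\dots,v_i\}$. Thus
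$$x_{u,v_i}=F_u(\{v_1,\dots,v_i\})-F_u(\{v_1,\dots,v_{i-1}\})\ge0,$$
and the sums over initial segments telescope. For an arbitrary set $U$, submodularity and monotonicity give
$$\sum_{v\in U}x_{u,v}\le F_u(U\cap\{v_1,\dots,v_j\})\le F_u(U).$$
Since $F_u$ is the same for all reports of $u$, (4) follows. □

Fix an integer $\Delta\ge2$ and $0<\delta\le1$. For the rest of this section all forests have maximum degree at most $\Delta$. We look for a function $g$ on forests with the following properties:

(a) $g(S)\ge g(S-e)$ for $e\in S$;

(b) $g(S)+g(S-e-e')\le g(S-e)+g(S-e')$ for adjacent edges $e,e'\in S$;

(c) $g(S)-g(S-u)\le1$ for every vertex $u$;

(d) $g(S)-g(S-u-v)\ge1-\delta$ for $\{u,v\}\in S$.

In Section 4 these will yield (2), (4), (1) and an approximate form of (3), respectively. The size of a maximum matching is the model for $g$. However, we also need $g$ to be a sum over subtrees of bounded diameter. We achieve this by smoothing the vertex cover program and stopping a descent method after a fixed number of steps. Local approximation of covering programs is well known [10]; the additional requirement here is that (a)–(d) hold exactly.

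Let $\gamma=\delta/2$. Define $h(z)=z^2/(2\gamma)$ for $|z|\le\gamma$ and $h(z)=|z|-\gamma/2$ otherwise, so that $h(z)\ge|z|-\gamma/2$ for all $z$. Put
$$a(z)=h(z)+\gamma z^2/2,\qquad b(z)=h(\max\{0,1-z\}),$$
$$\Psi_S(\pi)=\sum_v a(\pi_v)+\sum_{\{u,v\}\in S}b(\pi_u+\pi_v),\qquad f(S)=\min_\pi\Psi_S(\pi).$$
The function $\Psi_S$ is continuously differentiable and strongly convex. Its minimizer has coordinates in $[0,1]$, because clipping all coordinates to this interval increases no term. Isolated vertices contribute zero to $f$.

**Lemma 3.2.** *The function $f$ satisfies* (a), (b) *and* (c), *and it satisfies* (d) *with $1-3\gamma/2$ in place of $1-\delta$.*

**Proof.** Property (a) holds since $b\ge0$. For (c), take the minimizer for $S-u$ and set $\pi_u=1$. This costs $a(1)=1$, and the edges at $u$ cost nothing. For (d), observe that for every $\pi$,
$$\Psi_S(\pi)-f(S-u-v)\ \ge\ a(\pi_u)+a(\pi_v)+b(\pi_u+\pi_v)\ \ge\ 1-3\gamma/2.$$

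For (b), let $u$ be the common vertex of $e$ and $e'$. Fix $\pi_u=z$ and minimize over the other coordinates. Since $S$ is a forest, the branches at $u$ can be minimized separately. The results for $S-e-e'$, $S-e'$, $S-e$ and $S$ therefore have the forms
$$A(z),\quad A(z)+B(z),\quad A(z)+B'(z),\quad A(z)+B(z)+B'(z),$$
where $B$ and $B'$ are nonincreasing because $b$ is. Let $z_1$ minimize $A+B$ and let $z_2$ minimize $A+B'$. By symmetry assume $z_1\ge z_2$. Then
$$f(S)+f(S-e-e')\le A(z_1)+B(z_1)+B'(z_1)+A(z_2)\le f(S-e')+f(S-e).\qquad\square$$

Let $\tau=\gamma/(\Delta+2)$ and $\omega=1-\tau\gamma$. Starting from $\pi^0=0$, define
$$\pi^{j+1}=\pi^j-\tau\nabla\Psi_S(\pi^j),\qquad f_D(S)=\Psi_S(\pi^D).$$
The error in the next lemma does not depend on the size of $S$.

**Lemma 3.3.** *For $e\in S$, the increments $f_D(S)-f_D(S-e)$ and $f(S)-f(S-e)$ differ by at most $\zeta=\omega^D(2+2\Delta/\gamma)$.*

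**Proof.** Let $e=\{u,v\}$. For $\theta\in[0,1]$, let $\Psi_\theta$ be $\Psi_S$ with the term of $e$ multiplied by $\theta$. Denote its iterates by $\pi^j(\theta)$ and its minimizer by $\pi^*(\theta)$. The latter again has coordinates in $[0,1]$.

Let $\Phi(\pi)=\pi-\tau\nabla\Psi_\theta(\pi)$. Taking difference quotients of $a'$ and $b'$, we can write $\Phi(\pi)-\Phi(\pi')=(I-\tau M)(\pi-\pi')$, where
$$M=\operatorname{diag}(\alpha_i)+\sum_{\{i,j\}\in S}\lambda_{ij}(\mathbf 1_i+\mathbf 1_j)(\mathbf 1_i+\mathbf 1_j)^{\mathsf T},\qquad \gamma\le\alpha_i\le\gamma+\tfrac1\gamma,\quad0\le\lambda_{ij}\le\tfrac1\gamma .$$
The diagonal entries of $\tau M$ are at most 1. Hence the absolute values in row $i$ of the symmetric matrix $I-\tau M$ sum to $1-\tau\alpha_i\le\omega$. So $\Phi$ contracts by the factor $\omega$ in both the $\ell_\infty$ and the $\ell_1$ norm.

Since $|b'|\le1$ and $a'(0)=0$, contraction in $\ell_\infty$ gives
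$$\|\pi^D-\pi^*\|_\infty\le\omega^D,\qquad\|\nabla\Psi_\theta(\pi^D)\|_\infty=\tau^{-1}\|\pi^{D+1}-\pi^D\|_\infty\le\omega^D\Delta .$$
Replacing $\theta$ by $\theta'$ changes $\Phi(\pi)$ by at most $2\tau|\theta-\theta'|$ in $\ell_1$. Contraction in $\ell_1$ therefore gives
$$\|\pi^D(\theta)-\pi^D(\theta')\|_1\le(2/\gamma)|\theta-\theta'|.$$
Thus $\theta\mapsto\Psi_\theta(\pi^D(\theta))$ is Lipschitz, and almost everywhere its derivative equals
$$b(\pi^D_u+\pi^D_v)+\big\langle\nabla\Psi_\theta(\pi^D),\,d\pi^D/d\theta\big\rangle .$$
This is within $\zeta$ of $b(\pi^*_u+\pi^*_v)$. Hence $f_D(S)-f_D(S-e)$ is within $\zeta$ of $\int_0^1b(\pi_u^*+\pi_v^*)\,d\theta$. Letting $D\to\infty$ shows that the integral equals $f(S)-f(S-e)$. □

**Theorem 3.4.** *There are an integer $R=O(\Delta\delta^{-2}\log(\Delta/\delta))$ and numbers $c(T)$, depending only on the isomorphism type of the tree $T$, with the following properties. We have $c(T)=0$ if $T$ has diameter greater than $R$ or a degree greater than $\Delta$, and the function*
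$$g(S)=\sum_{T\subseteq S,\ T\text{ a tree}}c(T)\tag{6}$$
*satisfies* (a)–(d) *on all forests of maximum degree at most $\Delta$.*

**Proof.** Take the least $D\ge1$ for which $8\Delta^2\zeta\le\gamma$, and let $R=2D+1$. Define
$$\tilde g(S)=f_D(S)+\zeta\sum_v\deg_S(v)\,(2\Delta-\deg_S(v)),\qquad g=\tilde g/(1+\gamma/2).$$
Adding an edge increases the second term of $\tilde g$ by an amount between $2\zeta$ and $(4\Delta-2)\zeta$. By Lemma 3.3, each edge increment of $\tilde g$ exceeds the corresponding increment of $f$ by an amount in $[0,4\Delta\zeta]$. With Lemma 3.2 this gives (a). It also gives (c) and (d), since $4\Delta^2\zeta\le\gamma/2$ and $(1-3\gamma/2)/(1+\gamma/2)\ge1-\delta$. The function $f_D$ violates (b) by at most $2\zeta$, while the second term satisfies (b) with slack $2\zeta$. So (b) holds.

For a forest $T$, put $c(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}g(S)$. As a function of $S\subseteq T$, $g(S)$ is a sum of one term for each vertex and each edge of $T$. The coordinate $\pi_v^D$ depends only on edges lying on paths of length at most $D$ from $v$. So each term depends only on the edges of a connected subgraph of $T$ of diameter at most $R$. If $T$ is disconnected or has larger diameter, each term ignores some edge of $T$, and the alternating sum vanishes. Since $g(\emptyset)=0$, Möbius inversion gives (6). For trees with a degree greater than $\Delta$, set $c(T)=0$. □

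## 4. Graphs without short cycles

We first show that all the stability constraints can be approximately satisfied at once. In this section $H$ is a fixed graph. Lists are arbitrary, but pairs outside $H$ are never matched.

**Theorem 4.1.** *Let $c$ and $R$ be as in Theorem 3.4. Let $H$ have maximum degree at most $\Delta$ and no cycle of length at most $2R+2$. Then the weighting equal to $c(T)$ for $T\subseteq H$, and to zero otherwise, is admissible. At every profile $P$, its vector $x$ satisfies* (1), (2) *and*
$$s_{u,v}(x)\ge1-\delta\qquad\text{for every }\{u,v\}\in H\cap G_P .$$

**Proof.** The vertices within distance $R$ of a given vertex or edge induce a subgraph of $H$ without cycles.

Fix $u$, and let $S$ be the union of the trees in $H$ of diameter at most $R$ that are directed to $u$. Then $S$ is empty or a tree, and each of its subtrees containing $u$ is directed to $u$. Let $S_I$ arise from $S$ by deleting the edges $\{u,v\}$ with $v\notin I$. By (5) and (6),
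$$F_u(I)=g(S_I)-g(S-u).$$
By (a), (b) and (c), $F_u$ is nondecreasing, submodular and at most 1. Lemma 3.1 now gives (1) and (2).

Next let $e=\{u,v\}\in H\cap G_P$, and put $U=\{w:w>_uv\}$ and $U'=\{w:w>_vu\}$. Let $S$ now be the union of the trees in $H$ that are directed to $e$ and lie within distance $R$ of $e$. This is a tree directed to $e$. Its subtrees that meet $\{u,v\}$ are of three kinds:

- those containing $e$, which are directed to $e$;
- those containing $u$ but not $v$, which are directed to $u$ and have $N_T(u)\subseteq U$;
- those containing $v$ but not $u$, which are directed to $v$ and have $N_T(v)\subseteq U'$.

Conversely, let $T\subseteq H$ have diameter at most $R$. If $T$ is directed to $e$, then $T\subseteq S$. If $T$ is directed to $u$ with $N_T(u)\subseteq U$, then $T$ avoids $v$, because $H$ has no short cycle. So $T\cup\{e\}$ is directed to $e$, and again $T\subseteq S$. The same holds at $v$. By Lemma 3.1 and (d),
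$$s_{u,v}(x)=x_e+F_u(U)+F_v(U')=g(S)-g(S-u-v)\ge1-\delta.\qquad\square$$

Fractional stability alone does not control the blocking pairs of a lottery. Indeed, a fractional stable matching in a nonbipartite graph need not be a mixture of stable matchings [2, Example 1]. We overcome this by turning a few random agents into leaves. Lemma 2.3, applied at those leaves, forces most of the partial sums in (3) to be close to 0 or 1.

**Theorem 4.2.** *For every $\Delta\ge2$ and $0<\eta\le1$ there are integers $L,t\ge2$ and numbers $c^*(T)$, depending only on the isomorphism type of $T$ and vanishing when $|T|>t$, such that the following holds. Let $H$ have maximum degree at most $\Delta$ and no cycle of length at most $L$. Then the weighting $c^*$, restricted to the trees in $H$, is admissible. Its vector* (5) *is the marginal vector of a mechanism under which, at every profile and for every component $J$ of $H$, the expected number of blocking edges in $J$ is at most $\eta|J|$.*

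**Proof.** Let $\sigma=\eta/10$ and $\delta=\sigma^2/\Delta$. Take $c$ and $R$ from Theorem 3.4, and let $L=\max\{2R+2,\lceil1/\sigma\rceil\}$.

Give the vertices independent states. A vertex is *open* with probability $1-\sigma$, is *restricted to* each of its neighbors in $H$ with probability $\sigma/\Delta$, and is *closed* otherwise. Let $H'$ consist of the edges of $H$ each of whose ends is open or restricted to the other end. Let $x$ be the vector of Theorem 4.1 for $H'$. Using Corollary 2.2, draw a matching with marginal vector $(1-\sigma)x$.

For a tree $T\subseteq H$ with $i$ internal vertices and $j$ leaves,
$$\Pr[T\subseteq H']=(1-\sigma)^i(1-\sigma+\sigma/\Delta)^j.$$
So the overall marginal vector comes from the weighting
$$c^*(T)=(1-\sigma)^{i+1}(1-\sigma+\sigma/\Delta)^j\,c(T),$$
restricted to $H$. This is a nonnegative combination of admissible weightings. Trees with $c(T)\ne0$ have bounded degree and diameter, which gives $t$.

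Fix a component $J$ with at least one edge and vertex set $W$, so that $|W|\le2|J|$. For each ordered pair $(u,v)$ with $\{u,v\}\in J\cap G_P$, put $z_{u,v}=\sum_{w>_uv}x_{u,w}$. By Lemma 3.1 this is a value of $F_u$, and we saw in the proof of Theorem 4.1 that the trees contributing to it avoid $v$. Hence $z_{u,v}$ is determined by the states of the vertices other than $v$.

Suppose that $u$ is open and $v$ is restricted to $u$. Then $y_v=x_{u,v}$ in the notation of Lemma 2.3, and $1-\delta\le z_{u,v}+y_v\le1$. So $\|z_{u,v}\|\le\|y_v\|+\delta$. By independence,
$$\frac\sigma\Delta\,\mathbb E\big[\mathbf 1_{u\text{ open}}\|z_{u,v}\|\big]\le\mathbb E\big[\mathbf 1_{v\text{ restricted to }u}(\|y_v\|+\delta)\big].$$
Summing over the ordered pairs and applying Lemma 2.3, we get
$$\sum_{(u,v)}\mathbb E\big[\mathbf 1_{u\text{ open}}\|z_{u,v}\|\big]\le\frac\Delta\sigma\cdot3\delta|W|\le6\sigma|J|.\tag{7}$$

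Now condition on the states, and suppose that $u$ and $v$ are both open. Agent $u$ obtains a mate better than $v$ with probability $(1-\sigma)z_{u,v}$. Agent $v$ obtains $u$ or a better mate with probability at least $(1-\sigma)(1-\delta-z_{u,v})$. Either event prevents the pair from blocking, so it blocks with probability at most $\sigma+\delta+\|z_{u,v}\|$.

The probability that $u$ or $v$ is not open is at most $2\sigma$. By (7), the expected number of blocking edges in $J$ is at most $(9\sigma+\delta)|J|\le\eta|J|$. □

## 5. Arbitrary graphs

We now apply Theorem 4.2 to a random subgraph. The construction is stated in a form that will also serve in Section 6.

A *frame* gives each $v\in V$ a set $I_v\subseteq V\setminus\{v\}$ and an integer $d_v\ge\max\{1,|I_v|\}$. Its graph $G$ consists of the pairs $\{u,v\}$ with $u\in I_v$ and $v\in I_u$. Write $d(W)=\sum_{v\in W}d_v$. Fix an integer $k\ge2$, and put
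$$\rho=k^{2k},\qquad\Lambda=k^2\rho,\qquad\Delta=3k\Lambda,\qquad\eta=1/(k\Delta\rho).$$
Let $L$, $t$ and $c^*$ be given by Theorem 4.2. All of these depend only on $k$.

Choose $\xi$ uniformly in $[0,1)$, and let the *class* of $v$ be $\lfloor\xi+\log_\rho d_v\rfloor$. Within a class, the numbers $d_v$ differ by a factor less than $\rho$. Independently, toss three coins for each pair of agents: a coin $[u,v]$ and two coins $v\to u$ and $u\to v$. The success probabilities of $[u,v]$ and of $v\to u$ are, respectively,
$$p_{u,v}=\min\Big\{1,\frac{\Lambda}{\max\{d_u,d_v\}}\Big\},\qquad q_{v\to u}=\min\Big\{\frac k{d_u},\frac1{kd_v}\Big\}.$$
Note that $q_{v\to u}\le p_{u,v}$ and $\sum_{u\in I_v}p_{u,v}\le\Lambda$.

We say that $v$ is *attached to* $u\in I_v$ if $v\to u$ is the only success among the coins $v\to w$, $w\in I_v$. We say that $v$ is *central* if none of these coins succeeds and at most $\Delta$ of the pairs $\{v,w\}$, $w\in I_v$, have a successful coin. By Markov's inequality,
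$$\Pr[v\text{ is not central}]\le2/k.\tag{8}$$

Let $H_0$ consist of the edges of $G$ that have a successful coin. Let $H_1\subseteq H_0$ consist of the edges $\{u,v\}\in G$ for which one of the following holds:

- both ends are central, they lie in the same class, and $[u,v]$ succeeds;
- one end is central and the other is attached to it.

In $H_1$, central vertices have degree at most $\Delta$ and all other vertices have degree at most 1. Let $Y$ be the set of vertices on cycles of $H_1$ of length at most $L$, and obtain $H$ from $H_1$ by deleting all edges at $Y$. The *sampled matching* is the matching $\mu$ drawn by the mechanism of Theorem 4.2 for $H$.

**Lemma 5.1.** *If $G_P\subseteq G$, the expected number of edges of $G_P$ that block the sampled matching is at most $9d(V)/k+\mathbb E\,d(Y)$.*

**Proof.** Let $Z$ consist of $Y$, the vertices that are not central, and the central ends of blocking edges of $H$. We count the blocking edges in four groups, which together cover all of them.

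*Edges meeting $Z$.* There are at most $d(Z)$ of these. Consider a component of $H$ with at least one edge and with $j$ central vertices. It has at most $\Delta j$ edges, and hence at most $\eta\Delta j$ blocking edges in expectation. Its central vertices lie in one class, so each has $d_v$ at most $\rho$ times their average. The central ends of blocking edges thus contribute at most $2\eta\Delta\rho\,d(V)=2d(V)/k$ to $\mathbb E\,d(Z)$. With (8),
$$\mathbb E\,d(Z)\le4d(V)/k+\mathbb E\,d(Y).$$

*Edges between different classes with $d_v\le d_u\le k^2d_v$.* An edge with this degree ratio joins different classes with probability at most $\log_\rho k^2=1/k$. So this group has expected size at most $d(V)/(2k)$.

*Edges with $d_u>k^2d_v$ and $u\notin Z$.* Fix $u$, and arrange its neighbors $v$ in $G_P$ with $d_u>k^2d_v$ in its order of preference. They are attached to $u$ independently, each with probability at least $(k/d_u)(1-1/k)\ge k/(2d_u)$.

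If $u\notin Z$ and $v$ is attached to $u$, then $\{u,v\}$ is the only edge of $H$ at $v$, and it does not block. So $u$ has a mate at least as good as $v$. The neighbors in this order that block with $u$ therefore precede the first attached one, if there is one. Their expected number is at most $2d_u/k$, and the group has expected size at most $2d(V)/k$.

*Edges within a class that avoid $Z$.* We use a union bound of the kind found in [12]. Put $r_v=0$ for $v\in Z$. For other $v$, let $r_v\le d_v$ be the number of neighbors in $G_P$ that $v$ prefers to its outcome. Round $r_v$ down to a member $r'_v$ of $\{\lceil jd_v/k\rceil:0\le j\le k\}$. Then $r_v-r'_v\le d_v/k$.

Condition on $\xi$, and fix a class $K$, with $d_K=\min_{v\in K}d_v$. Let $B(r)$ consist of the edges of $G_P$ inside $K$ for which each end $v$ has the other end among its first $r_v$ neighbors in $G_P$. We have to bound $|B(r)|$, which is at most $|B(r')|+d(K)/k$.

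No edge $\{u,v\}\in B(r')$ has a successful coin $[u,v]$. Otherwise it would be a blocking edge of $H$, and its ends would lie in $Z$. On the other hand, $p_{u,v}\ge\min\{1,k^2/d_K\}$ inside $K$. So for a fixed set of more than $|K|d_K/k$ edges inside $K$, all these coins fail with probability at most $e^{-k|K|}$.

There are at most $(k+1)^{|K|}$ possible sets $B(r')$, and $(k+1)e^{-k}\le1/k$. Hence $|B(r')|\le d(K)/k$ with probability at least $1-1/k$. In any case $|B(r')|\le d(K)/2$. Summing over the classes, this group has expected size at most $5d(V)/(2k)$.

The four bounds add up to the assertion. □

**Lemma 5.2.** *Let the edges of a graph be kept independently, with probabilities that sum to at most $A\ge1$ at each vertex. The probability that a given vertex lies on a kept cycle of length at most $L$ containing an edge of probability at most $\alpha$ is at most $L^2A^L\alpha$.*

**Proof.** Deleting that edge leaves two paths from the given vertex, which determine the cycle. There are at most $L^2$ choices for their lengths. For each choice, the products of the edge probabilities sum to at most $A^L$ over all pairs of paths. The deleted edge contributes a factor of at most $\alpha$. □

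We can now prove the first main result.

**Theorem 5.3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every graph $G=(V,E)$ satisfies*
$$\nu(G)/2\le\beta(G)\le\varepsilon|E|+C_\varepsilon\nu(G).$$

**Proof.** The lower bound is Theorem 2.4. For the upper bound, discard isolated vertices and use the frame in which $I_v$ is the set of neighbors of $v$ and $d_v=|I_v|$. Then $H$ is drawn independently of the lists. So the sampled matching is a mixture of strategy-proof mechanisms and is itself strategy-proof.

It remains to bound $\mathbb E\,d(Y)$. Let $d_0=kL^2(3\Lambda)^{L+1}$, and call a cycle *light* if its length is at most $L$ and all its vertices have degree less than $d_0$ in $G$. Any other cycle of length at most $L$ has an edge that belongs to $H_0$ with probability at most $3\Lambda/d_0$. By Lemma 5.2, a given vertex lies on such a cycle of $H_0$ with probability at most $1/k$.

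A maximal family of vertex disjoint light cycles of $G$ has at most $L\nu(G)$ vertices, and every light cycle meets one of them. Following paths through vertices of degree less than $d_0$, we see that at most $L\nu(G)d_0^L$ vertices lie on light cycles. Thus
$$\mathbb E\,d(Y)\le d(V)/k+Ld_0^{L+1}\nu(G).$$
Since $d(V)=2|E|$, Lemma 5.1 gives $\beta(G)\le20|E|/k+Ld_0^{L+1}\nu(G)$. Take $k\ge20/\varepsilon$. □

**Corollary 5.4.** *Let $G_i=(V_i,E_i)$ be graphs with $E_i\neq\emptyset$. Then $\beta(G_i)/|E_i|\to0$ if and only if $\nu(G_i)/|E_i|\to0$. In particular, $\beta(G_i)/|E_i|\to0$ if the average degree tends to infinity, or if the length of a shortest cycle does.*

**Proof.** The equivalence follows from Theorem 5.3. Further, $\nu(G)\le|V|/3$, and $\nu(G)\le|E|/\ell$ if all cycles have length at least $\ell$. □

For example, on cubic graphs whose shortest cycles grow in length, the expected number of agents in blocking pairs can be made $o(n)$. Every forest in such a graph omits more than a third of the edges.

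## 6. Unknown acceptability graphs

We now allow arbitrary lists. The sampling must then adapt to the lists, which gives the agents a new way to manipulate it. We remove this possibility term by term: the weight of each tree is computed without consulting the agents in that tree.

Keep $k$ and the constants of Section 5. Let $d_0\ge\max\{t+1,\,kL^2(3\Lambda)^{L+1}\}$ be an integer, to be chosen large in terms of $k$. The *frame of a profile $P$* is given by
$$I_v=\{u:u\text{ lists }v\},\qquad d_v=|I_v|+d_0.$$
Its graph is $G_P$, and $d(V)=m(P)+d_0n$. We write $\Pr_P$ and $\mathbb E_P$ for the sampling in this frame, and $p_T(P)=\prod_{e\in T}p_e$. Throughout this section, constants in $O(\cdot)$ depend only on $k$, and not on $d_0$, $n$ or the profile.

**Lemma 6.1.** *Let $T$ be a tree with at most $t$ edges. Let $P$ and $P'$ differ only in the lists of agents in $V(T)$, and suppose that $T\subseteq G_P\cap G_{P'}$. Then*
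$$p_T(P')=(1+O(1/d_0))\,p_T(P),\qquad\big|\Pr\nolimits_P[T\subseteq H]-\Pr\nolimits_{P'}[T\subseteq H]\big|=O(p_T(P)/d_0).$$

**Proof.** For every $v$, the two sets $I_v$ differ only within $V(T)$. So each $d_v$ changes by at most $t+1$, and each coin probability changes by a factor $1+O(1/d_0)$. This proves the first assertion. Note also that every coin probability is $O(1/d_0)$.

Couple the two experiments by using the same $\xi$ and the same uniform random variable for each coin. Call a coin *live* if it succeeds in at least one experiment, and *discordant* if it succeeds in exactly one. Let $\mathcal E$ be the event that every edge of $T$ has a live coin. Then $\Pr[\mathcal E]=O(p_T(P))$, and outside $\mathcal E$ neither experiment has $T\subseteq H$.

Conditioning on $\mathcal E$ affects only the coins of the edges of $T$. We claim that each of the following events has conditional probability $O(1/d_0)$.

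1. *A vertex of $T$ has different classes in the two experiments.* Its two values of $\log_\rho d_v$ differ by $O(1/d_0)$.
2. *An edge $e\in T$ has a discordant coin.* Unconditionally this has probability $O(p_e/d_0)$, while $e$ has a live coin with probability at least $p_e$. Different edges are independent.
3. *Two vertices of $T$ that are not adjacent in $T$ have a live coin.* There are $O(1)$ such pairs.
4. *A pair $\{v,w\}$ with $v\in V(T)$ and $w\in I_v\setminus V(T)$ has a discordant coin.* For each $v$, the probabilities sum to $O(\Lambda/d_0)$.
5. *In one of the experiments, a vertex of $T$ lies on a cycle of $H_0$ of length at most $L$.* Apply Lemma 5.2 with the edges of $T$ kept with probability 1 and $A=3\Lambda+t$. Every cycle has an edge outside $T$, whose probability is $O(1/d_0)$.

Suppose that none of these events occurs. Then each vertex of $T$ has the same class and the same relevant successful coins in both experiments. It is therefore central in both or in neither, and likewise for attachment to any given agent. No vertex of $T$ belongs to $Y$. Hence $T\subseteq H$ holds in both experiments or in neither. □

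For a tree $T$, let $P^T$ arise from $P$ by letting every $v\in V(T)$ list exactly $N_T(v)$. The order of these lists does not affect the frame. Put
$$\kappa(T)=\begin{cases}2\Lambda+1&\text{if }|T|=1,\\-1&\text{if }|T|=2,\\0&\text{otherwise,}\end{cases}$$
and define
$$w(T)=c^*(T)\Pr\nolimits_{P^T}[T\subseteq H]+d_0^{-1/2}\kappa(T)\,p_T(P^T).\tag{9}$$
This is a weighting, because it does not depend on the lists of the agents in $V(T)$. Its second term supplies a small strict incentive that absorbs the errors in Lemma 6.1. The idea of correcting approximate incentives by adding strict ones appears in [13].

**Lemma 6.2.** *If $d_0$ is large enough in terms of $k$, the weighting* (9) *is admissible. Moreover, its vector is $x(P)=x^0(P)+r(P)$, where $x^0(P)$ is the marginal vector of the sampled matching in the frame of $P$, and*
$$0\le r_e(P)\le d_0^{-1/2}(2\Lambda+2)\,p_e\qquad(e\in G_P).$$

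**Proof.** We have $w(T)=0$ for $|T|>t$. At any profile $Q$, Lemma 6.1 shows that every tree $T\subseteq G_Q$ with $|T|\le t$ satisfies
$$w(T)=c^*(T)\Pr\nolimits_Q[T\subseteq H]+\big(d_0^{-1/2}\kappa(T)+O(1/d_0)\big)\,p_T(Q).\tag{10}$$
The numbers $p_e$, $e\in G_Q$, sum to at most $\Lambda$ at each vertex. Growing trees one edge at a time, we find for adjacent edges $e,e'\in G_Q$ that
$$\sum_{T\ni e}p_T(Q)=O(p_e),\qquad\sum_{T\ni e,e'}p_T(Q)=O(p_ep_{e'}),\qquad\sum_{T\ni e,\ |T|=2}p_T(Q)\le2\Lambda p_e.\tag{11}$$
Here the sums are over trees in $G_Q$ with at most $t$ edges.

Fix $u$ and the lists of the other agents. Since $F_u$ does not depend on the list of $u$, we may evaluate it at the profile $Q$ in which $u$ lists everyone. Every tree directed to $u$ is then contained in $G_Q$.

Substitute (10) in (5). The first term of (10) contributes the $\mathbb E_Q$-average of the functions $F_u$ that Theorem 4.2 gives for the graphs $H$. This average is nondecreasing and submodular. Let $F'$ be the contribution of the second term. An agent that does not list $u$ is not adjacent to $u$ in any tree directed to $u$, so its membership in $I$ does not affect $F'(I)$.

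Let $v,v'\notin I$ be distinct agents that list $u$, and put $e=\{u,v\}$ and $e'=\{u,v'\}$. The increment $F'(I\cup\{v\})-F'(I)$ is a sum over trees containing $e$, one of which is $\{e\}$. By (11), it is at least
$$p_e\big(d_0^{-1/2}(2\Lambda+1-2\Lambda)-O(1/d_0)\big).\tag{12}$$
The second difference of $F'$ in $v$ and $v'$ is a sum over trees containing $e$ and $e'$. Among these, $\{e,e'\}$ occurs and is the only one with $\kappa\neq0$. So the second difference is at most
$$p_ep_{e'}\big(-d_0^{-1/2}+O(1/d_0)\big).$$
For large $d_0$, all increments are nonnegative and all second differences are nonpositive. Hence the weighting is admissible.

Finally, apply (10) with $Q=P$ and sum over the trees directed to $e\in G_P$. By Theorem 4.2, the first terms sum to $x^0_e(P)$. By (11), the sum $r_e(P)$ of the second terms is at least (12) and at most $p_e\big(d_0^{-1/2}(2\Lambda+1)+O(1/d_0)\big)$. This gives the stated bounds for large $d_0$. □

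It remains to realize a fixed multiple of this vector by a lottery that usually agrees with the sampled matching.

**Theorem 6.3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every set of $n$ agents there is a strategy-proof mechanism, defined on all profiles of strict preference lists and matching only mutually acceptable pairs, whose expected number of blocking pairs at every profile $P$ is at most*
$$\varepsilon\,m(P)+C_\varepsilon n.$$

**Proof.** Take an integer $k\ge\max\{2,11/\varepsilon\}$. Choose $d_0$ as in Lemma 6.2, and so large that $k\,d_0^{-1/2}(2\Lambda+2)\Lambda\le2/3$. Then $k\,r(P)$ is nonnegative and sums to at most $2/3$ at each vertex. By Corollary 2.2 with $\ell=3$, it is the marginal vector of a random matching in $G_P$.

Draw that matching with probability $1/(k+1)$. Otherwise draw the sampled matching in the frame of $P$. The resulting marginal vector is
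$$\frac k{k+1}\big(x^0(P)+r(P)\big)=\frac k{k+1}\,x(P).$$
By Lemmas 3.1 and 6.2, the mechanism is strategy-proof.

All the numbers $d_v$ are at least $d_0$, so Lemma 5.2 gives $\mathbb E_P\,d(Y)\le d(V)/k$. By Lemma 5.1, the sampled matching has at most $10(m(P)+d_0n)/k$ blocking pairs in expectation. The other matching has at most $m(P)$ blocking pairs and is used with probability less than $1/k$. The expected total is therefore at most
$$\frac{11}k\,m(P)+\frac{10d_0}k\,n,$$
and $d_0$ depends only on $k$. □

## References

[1] H. Abeledo and G. Isaak, A characterization of graphs that ensure the existence of stable matchings, Math. Social Sci. 22 (1991) 93–96.

[2] H.G. Abeledo and U.G. Rothblum, Stable matchings and linear inequalities, Discrete Appl. Math. 54 (1994) 1–27.

[3] M.L. Balinski, Integer programming: methods, uses, computation, Management Sci. 12 (1965) 253–313.

[4] L.E. Dubins and D.A. Freedman, Machiavelli and the Gale–Shapley algorithm, Amer. Math. Monthly 88 (1981) 485–494.

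[5] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications (Gordon and Breach, New York, 1970) 69–87.

[6] P. Floréen, P. Kaski, V. Polishchuk and J. Suomela, Almost stable matchings by truncating the Gale–Shapley algorithm, Algorithmica 58 (2010) 102–118.

[7] D. Gale and L.S. Shapley, College admissions and the stability of marriage, Amer. Math. Monthly 69 (1962) 9–15.

[8] S. Kannan, J. Morgenstern, A. Roth and Z.S. Wu, Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy), arXiv:1407.2640 (2014).

[9] F. Kojima and P.A. Pathak, Incentives and stability in large two-sided matching markets, Amer. Econom. Rev. 99 (2009) 608–627.

[10] F. Kuhn, T. Moscibroda and R. Wattenhofer, The price of being near-sighted, in: Proceedings of the ACM–SIAM Symposium on Discrete Algorithms (2006).

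[11] K. Kuwahara and T. Sugano, The limits of stability under group strategy-proofness, arXiv:2612.04968 (2026).

[12] S. Lattanzi, B. Moseley, S. Suri and S. Vassilvitskii, Filtering: a method for solving graph problems in MapReduce, in: Proceedings of the ACM Symposium on Parallelism in Algorithms and Architectures (2011).

[13] K. Nissim, R. Smorodinsky and M. Tennenholtz, Approximately optimal mechanism design via differential privacy, in: Proceedings of Innovations in Theoretical Computer Science (2012).

[14] R. Ostrovsky and W. Rosenbaum, Fast distributed almost stable matchings, in: Proceedings of the ACM Symposium on Principles of Distributed Computing (2015).

[15] S.S. Ravindranath, Z. Feng, S. Li, J. Ma, S.D. Kominers and D.C. Parkes, Deep learning for two-sided matching, arXiv:2107.03427 (2021).

[16] A.E. Roth, The economics of matching: stability and incentives, Math. Oper. Res. 7 (1982) 617–628.

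[17] A.E. Roth, U.G. Rothblum and J.H. Vande Vate, Stable matchings, optimal assignments, and linear programming, Math. Oper. Res. 18 (1993) 803–828.

[18] U.G. Rothblum, Characterization of stable matchings as extreme points of a polytope, Math. Programming 54 (1992) 57–67.

[19] T. Sugano, Minimizing instability in strategy-proof matching mechanism using a linear programming approach, arXiv:2502.12431 (2025).

[20] J.H. Vande Vate, Linear programming brings marital bliss, Oper. Res. Lett. 8 (1989) 147–153.
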